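\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Nul}{\mathcal N}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bt}{\mathbf t}
\newcommand{\Mt}{\widetilde M}
\numberwithin{equation}{section}
\title{Asymptotic FDR control of the two-sided Benjamini--Hochberg procedure
under weak Gaussian dependence and nonvanishing power}
\author{Claude}
\date{Autonomous unpublished manuscript}
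\begin{document}
\maketitle
\begin{abstract}
For two-sided Gaussian tests with known variances, the Benjamini--Hochberg
procedure can exceed its nominal false discovery rate (FDR). We prove that it
controls the FDR asymptotically, at every fixed level, under two conditions. The
mean squared correlation of the true nulls tends to zero, and the number of
rejections is at least of the order of the number of signals, in probability.
The signals may be arbitrarily sparse, and no rate of convergence is imposed on
the correlations. Under the global null the second condition is vacuous, so the
first alone makes the Simes test asymptotically valid. Both results follow from
a bound, uniform over all means and correlation matrices, for outcomes on which
the rejections are few relative to the tests but not relative to the signals.
For $m^{1-\beta}$ signals of size $\sqrt{2r\log m}$ among $m$ tests, asymptotic
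control holds under the first condition when $r>\beta$ or
$r<(1-\sqrt{1-\beta})^2$. Strictly between these two curves it can fail at every
level.
\end{abstract}

\section{Introduction}\label{sec:intro}

When does the procedure of \citet{BH} keep its nominal level $q$ for correlated
two-sided Gaussian tests? It was long believed that it always does
\citep{Benjamini}. \citet{Dobriban} found a counterexample, and \citet{Lei}
showed that no bound of the form $Cq$ holds. In the other direction, \citet{Wei}
proved that the FDR is at most $eq\{1+\log(1/(eq))\}$ for $q<1/e$, whatever the
dimension, means and correlations. At $q=0.05$ this bound is about $0.41$. The
usual reason for expecting a value near $0.05$ is a law of large numbers. Let
$\Sigma$ be the correlation matrix of the $m$ statistics and $\Nul$ the set of
true nulls. Weak dependence means that
\begin{equation}\label{eq:weak}
 \frac1{m^2}\sum_{i,j\in\Nul}\Sigma_{ij}^2\longrightarrow0 .
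\end{equation}
The empirical distribution of the null $p$-values then converges \citep{AS}, and
BH is asymptotically valid provided that it rejects a positive fraction of all
hypotheses \citep{STS}. With sparse signals the rejection threshold tends to
zero, and this reasoning gives no information. \citet{Sun} lists the sparse
regime first among his open questions about the robustness of BH.

We prove that \eqref{eq:weak} still suffices, as long as the procedure has
nonvanishing power. Write $s$ for the number of false nulls, $R$ for the number
of rejections, and $\FDP$ for the false discovery proportion. Our main theorem
states that, for every $q\in(0,1)$ and $\epsilon>0$,
\begin{equation}\label{eq:main}
 \lim_{\delta\downarrow0}\ \sup_{m\ge1}\ \sup_{\theta,\,\Sigma}\
 \E_{\theta,\Sigma}\big[\FDP\cdot\one\{\epsilon s\le R\le\delta m\}\big]=q .
\end{equation}
The supremum runs over all mean vectors and all correlation matrices, singular
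ones included. The procedure is ordinary two-sided BH at the fixed level $q$.
Asymptotically, an excess over $q$ therefore requires outcomes of one of two
kinds. Either a positive fraction of all hypotheses is rejected, or almost every
signal is missed. Condition \eqref{eq:weak} is needed only for outcomes of the
first kind.

The hard part of \eqref{eq:main} is present even without signals, where it
concerns the inequality of \citet{Simes} at ranks up to $\delta m$. The null
count need not concentrate at these ranks, even under \eqref{eq:weak}. There may
be clusters of nearly identical statistics of many sizes, and weak common factors
may inflate the tails. \citet{Wei} replaced the count by a convex function of the
underlying Gaussian vector and proved a first-crossing inequality for it. That
replacement costs a factor $e$. We use his inequality to attach a nonrandom
lifetime to each null. Before its lifetime a null contributes smoothly to the
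count, so the convex replacement costs nothing. After its lifetime it is
negligible. In a short interval around the lifetime, the effect of negative
dependence is small. We then replace the nulls that expire in each short interval
by a single independent uniform variable. The resulting process has convex
continuation sets, and its crossing probability obeys the bound with constant
one.

Is the condition on power necessary? Consider $m^{1-\beta}$ signals with common
mean $\sqrt{2r\log m}$. Under independence, the power of BH tends to one for
$r>\beta$ and to zero for $r<\beta$ \citep{ACC}. The curve
$r=(1-\sqrt{1-\beta})^2$ is its boundary for detecting that signals are present
\citep{DJ}. Section~\ref{sec:phase} shows that the same two curves decide
validity under \eqref{eq:weak}. Above the first and below the second, BH is
asymptotically valid. Strictly between them, at every level, there are weakly
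dependent models in which it is not.

Earlier results at small thresholds restrict the dependence further or allow a
larger constant. \citet{CH} and \citet{LS} work under conditions that limit how
many statistics are strongly related to a given one. \citet{ShangGuo} bound the
FDR when correlations decay with index distance. \citet{Zhang} proves the exact
two-sided Simes inequality at levels that are small in terms of $m$, and for
large $m$ under degree or block conditions. Our conclusions are asymptotic. They
do not settle the exact Simes inequality at ranks proportional to $m$.

\section{Exceedance counts with coordinatewise thresholds}\label{sec:counts}

Let $X=\theta+Z$ with $Z\sim N_m(0,\Sigma)$, and test $\theta_i=0$ with
$P_i=2\bar\Phi(|X_i|)$, where $\bar\Phi=1-\Phi$ is the standard normal tail.
Write $Z_i=a_i^\top G$, where $G$ is a standard Gaussian vector of dimension at
least two and $\|a_i\|=1$. We regard functions of the data as functions of $G$.

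Put $\psi(x)=-\log\{2\bar\Phi(x)\}$ for $x\ge0$ and $z=\psi^{-1}$. The function
$\psi$ is increasing and convex, $z(y)\sim\sqrt{2y}$ as $y\to\infty$, and
$\psi'(z(y))\asymp\sqrt y$ for $y\ge1$. Each score $Y_i=\psi(|Z_i|)$ is an even
convex function of $G$ with the standard exponential law. For $y\ge0$ and
$I\subseteq\Nul$ define
\[
 M^I(y)=\frac{e^y}m\sum_{i\in I}\one\{Y_i\ge y\},\qquad
 h_i(y)=\frac{e^y}m(Y_i-y)_+,\qquad H^I(y)=\sum_{i\in I}h_i(y).
\]
Thus $M^I$ is a normalized count and $H^I$ is the integrated count of
\citet{Wei}. Let $B=1+\sup_{y\ge0}H^{\Nul}(y)$. This function is even and convex.
Since $M^I(y)\le eH^I(y-1)$ for $y\ge1$, we have $M^I(y)\le eB$ for all $y\ge0$.

Let $G_i=G-Z_ia_i$, and let $g_i(v)=\pm z(v)a_i+G_i$ with an independent random
sign. This point has the law of $G$ given $Y_i=v$. If $E,E'$ are independent
standard exponentials, then
\begin{equation}\label{eq:tilts}
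 \E[f(G)e^y\one\{Y_i\ge y\}]=\E f(g_i(y+E)),\qquad
 m\,\E[f(G)h_i(y)]=\E f(g_i(y+E+E')).
\end{equation}
For a symmetric convex Borel set $K$ put $k(x)=\Prob(xa_i+G_i\in K)$. This even
function is log-concave \citep{Prekopa}, so it is nonincreasing on $[0,\infty)$.
Consequently,
\begin{equation}\label{eq:mono}
 \E[h_i(y');K]\le\E[h_i(y);K]\quad(y\le y'),\qquad
 \Prob(G_i\in K)\ge\Prob(G\in K).
\end{equation}
The first inequality is the key observation of \citet{Wei}. We also need the
inequality of \citet{Ehrhard}, which says that $\Phi^{-1}$ of the Gaussian
measure is concave under Minkowski averages of convex sets. Applied to the
sections of $K$, it shows that $\Phi^{-1}\circ k$ is concave.

A \emph{schedule} is a nonrandom vector $\bt\in[0,\infty]^{\Nul}$. Write
$S(\bt)=\sum_ih_i(t_i)$, with $h_i(\infty)=0$, so that $\E S(\bt)\le1$. Schedules
are ordered coordinatewise. The next lemma is Wei's first-crossing argument, with
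a separate threshold for each coordinate.

\begin{lemma}[First crossing]\label{lem:cross}
Let $\bt_1\le\dots\le\bt_n$, $S_k=S(\bt_k)$ and $S^*=\max_kS_k$. For every
symmetric convex Borel set $K$ and every $\lambda>0$,
\[
 \lambda\,\Prob(K,\,S^*>\lambda)+\E[S_n;\,K,\,S^*\le\lambda]\le\E[S_1;K].
\]
\end{lemma}
\begin{proof}
The sets $K_k=K\cap\{S_1,\dots,S_k\le\lambda\}$ are symmetric and convex. On $K$,
the sequence stopped when it first exceeds $\lambda$ has final value
$S_1+\sum_{k<n}\one_{K_k}(S_{k+1}-S_k)$. Each summand has nonpositive mean by
\eqref{eq:mono}.
\end{proof}

By continuity the bound on the crossing probability extends to the path
$y\mapsto y\vee\bt$. In particular, $\Prob(B>1+\lambda)\le1/\lambda$. The second
lemma provides a bounded monotone quantity that detects upward movement of $S$.

\begin{lemma}[Rigidity]\label{lem:rigid}
The function $\mathcal E(\bt)=\E e^{-S(\bt)}$ is nondecreasing in $\bt$. For
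every $\eta\in(0,1)$ there is $\kappa_0(\eta)>0$ with the following property. In
the setting of Lemma~\ref{lem:cross}, if
$\mathcal E(\bt_n)-\mathcal E(\bt_1)\le\kappa_0(\eta)$, then
$S^*\le\min(S_1,S_n)+\eta$ with probability at least $1-\eta$.
\end{lemma}
\begin{proof}
The function $e^{-S_1}$ is a mixture of indicators of symmetric convex sets.
Hence $\E[e^{-S_1}(S_1-S_n)]\ge0$ by \eqref{eq:mono}. With
$\chi(x)=e^{-x}-1+x$ this gives
\[
 \mathcal E(\bt_n)-\mathcal E(\bt_1)\ge\E[e^{-S_1}\chi(S_n-S_1)]\ge0 .
\]
Let $K=\{S_1\le4/\eta\}$, which has probability at least $1-\eta/4$. Since
$\chi(x)$ is at least a constant times $\min(x^2,|x|)$, we have
$\E[|S_n-S_1|;K]\le\kappa_1$. Here $\kappa_1$ depends only on $\eta$ and
$\kappa_0$, and tends to zero with $\kappa_0$.

For $c\ge0$ apply Lemma~\ref{lem:cross} to $K_c=K\cap\{S_n\le c\}$ and
$\lambda=c+\eta/4$. The probability $p=\Prob(K_c,\,S^*>\lambda)$ satisfies
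$\lambda p\le\kappa_1+cp$, so $p\le4\kappa_1/\eta$. Sum this over the multiples
$c$ of $\eta/4$ in $[0,1+4/\eta]$. For small $\kappa_0$ we find that, with
probability at least $1-\eta$, both $|S_n-S_1|\le\eta/2$ and
$S^*\le S_n+\eta/2$.
\end{proof}

\subsection{The lifetime of a null}

For $\ell\ge2$ and $i\in\Nul$ define
\[
 k_{i,\ell}(x)=\Prob\{B(xa_i+G_i)\le e^\ell\},\qquad
 d_i(\ell)=\psi\big(\sup\{x\ge0:k_{i,\ell}(x)\ge1/2\}\big).
\]
We call $d_i(\ell)$ the \emph{lifetime} of $i$ at level $\ell$. It is finite
because $B\ge Y_i/m$, and it is nondecreasing in $\ell$. If the score of $i$
exceeds its lifetime, the integrated count is likely to be very large at some
threshold. For a cluster of $k$ identical nulls that is independent of the rest,
the lifetime is about $\log(m/k)+\ell$.

\begin{lemma}[Sharp transition]\label{lem:life}
Let $\gamma,\eta\in(0,1/10]$, let $\ell$ be sufficiently large in terms of
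$\gamma$ and $\eta$, and write $d_i=d_i(\ell)$.
\begin{enumerate}
\item[(a)] With probability at least $1-\eta$, we have
$\sum_{i:\,(1+\gamma)d_i\le y}h_i(y)\le\eta^2$ for all $y$.
\item[(b)] Put $x_i=z((1-\gamma/2)d_i)$ and
$L_i=1+\max_\pm\log B(\pm x_ia_i+G_i)$. Then $\E L_i^2\le C(\ell,\gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w_\ell=\bar\Phi^{-1}(2e^{-\ell})$, so that $w_\ell\sim\sqrt{2\ell}$, and let
$D=z(d_i)$. We have $\Prob(B>e^\ell)\le2e^{-\ell}$. This gives
$k_{i,\ell}(0)\ge\Phi(w_\ell)$ by \eqref{eq:mono}. It also gives $D\ge w_\ell$,
since $\Prob(B>e^\ell)\ge\frac12\Prob(|Z_i|>D)$. For large $\ell$ it follows that
$z((1+\gamma)d_i)\ge(1+\gamma/3)D$ and $x_i\le(1-\gamma/5)D$.

If $x\ge(1+\gamma/3)D$, then $k_{i,\ell}(x/(1+\gamma/4))<1/2$. Concavity of
$\Phi^{-1}\circ k_{i,\ell}$ yields $k_{i,\ell}(x)\le\bar\Phi(\gamma w_\ell/4)$.
For the schedule $t_i=(1+\gamma)d_i$, equation \eqref{eq:tilts} therefore gives
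$\E[S(\bt);B\le e^\ell]\le\bar\Phi(\gamma w_\ell/4)$. The sum in (a) is at most
$S(y\vee\bt)$. By Lemma~\ref{lem:cross}, the bound in (a) fails with probability
at most $2e^{-\ell}+\eta^{-2}\bar\Phi(\gamma w_\ell/4)$.

For $u\ge\ell$ we have $k_{i,u}(x_i/(1-\gamma/6))\ge1/2$. Concavity now yields
$k_{i,u}(\pm x_i)\ge\Phi(\gamma w_u/6)$. Hence
$\Prob(L_i>1+u)\le2\bar\Phi(\gamma w_u/6)$, which decays exponentially in $u$.
\end{proof}

\subsection{Regularity before the lifetime}

Convexity bounds the speed of a score along a line by its value further along
that line. Let $a$ be a unit vector, and write $\partial_a$ for the one-sided
derivative in direction $a$. If $Y_j(g)\ge t_j$ and $\Delta,w>0$, then
$\Delta\,\partial_aY_j(g)\le w+(Y_j(g+\Delta a)-t_j-w)_+$. Summing over $j$ gives,
for any schedule,
\begin{equation}\label{eq:slope}
 \Delta\sum_{j:\,Y_j(g)\ge t_j}\frac{e^{t_j}}m(\partial_aY_j(g))_+
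 \le w\sum_{j:\,Y_j(g)\ge t_j}\frac{e^{t_j}}m+e^{-w}S(\bt+w)(g+\Delta a).
\end{equation}
Keep the notation of Lemma~\ref{lem:life}. A point of the line $G_i+\R a_i$ with
$Y_i\le(1-3\gamma/4)d_i$ lies between the two points $\pm x_ia_i+G_i$, at
distance at least a constant times $\gamma\sqrt{d_i}$ from each. Apply
\eqref{eq:slope} toward both, with $L_i+w$ in place of $w$. At such a point, for
all $I\subseteq\Nul$ and $v,w\ge0$,
\begin{equation}\label{eq:slope2}
 \frac{e^v}m\sum_{j\in I:\,Y_j\ge v}|\partial_{a_i}Y_j|
 \le\frac{C(\gamma)}{\sqrt{d_i}}\big\{(L_i+w)M^I(v)+e^{-w}\big\}.
\end{equation}

\begin{lemma}[Fourth moment of an increment]\label{lem:fourth}
In the setting of Lemma~\ref{lem:life}, let $y\ge1$ and $y+\eta\le y'\le2y$.
Suppose that $(1-\gamma)d_i\ge y'$ for every $i\in I$. Then
\[
 \E\left(\frac{H^I(y)-H^I(y')}B\right)^4
 \le\frac{C(\ell,\gamma,\eta)}m\sum_{i\in I}\frac{(y'-y)^2}{y\,d_i}.
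\]
\end{lemma}
\begin{proof}
Let $f=(H^I(y)-H^I(y'))/B$, so that $|f|\le1$. On the part of the line covered by
\eqref{eq:slope2}, the derivatives of $H^I(y)$, $H^I(y')$ and $B$ are bounded in
absolute value by $CL_iB/\sqrt{d_i}$. Hence $f$ is Lipschitz there with constant
$CL_i/\sqrt{d_i}$.

Put $f_i=f(g_i(y+E+E'))$ and $f_i'=f(g_i(y'+E+E'))$. The two arguments are within
distance $C(y'-y)/\sqrt y$ of each other. Both lie on that part of the line unless
$E+E'>\gamma d_i/4$, an event of probability at most $C/(yd_i)$. Thus
$\E(f_i-f_i')^2\le C(y'-y)^2/(yd_i)$. Now use \eqref{eq:tilts} and the elementary
inequality $|u^3-v^3|\le\frac14(u^4+v^4)+\frac92(u-v)^2$:
\[
\begin{aligned}
 \E[Bf^4]&=\E[(H^I(y)-H^I(y'))f^3]=\frac1m\sum_{i\in I}\E[f_i^3-f_i'^{\,3}]\\
 &\le\frac14\E[(H^I(y)+H^I(y'))f^4]+\frac9{2m}\sum_{i\in I}\E(f_i-f_i')^2 .
\end{aligned}
\]
The left side is finite, and the first term on the last line is at most half of
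it. The lemma follows because $B\ge1$.
\end{proof}

\section{A block decomposition of the null count}\label{sec:blocks}

Fix $\eta\in(0,1/100)$. We follow the count on the lattice $\eta\Z$, using the
continuous version
\begin{equation}\label{eq:ramp}
 \Mt^I(y)=\frac{e^y}m\sum_{i\in I}\min\left\{1,\frac{(Y_i-y)_+}\eta\right\}
 =\frac{H^I(y)-e^{-\eta}H^I(y+\eta)}\eta .
\end{equation}
It satisfies $e^{-2\eta}M^I(v)\le\Mt^I(y)\le M^I(y)$ for $v\in[y+\eta,y+2\eta]$.
Given $y_->0$, $\sigma>0$ and $\omega\in[0,1]$, let $b_k$, $k\in\Z$, be the
number $\frac12y_-e^{\sigma(k+\omega)}$ rounded down to $\eta\Z$. Block $k$ is
$\eta\Z\cap[b_k,b_{k+1})$.

We sort the nulls into groups $I_k$ according to the block in which they expire.
Write $I_{>k}$ and $I_{\ge k}$ for the corresponding unions. During block $k$,
the later groups will be represented by one convex function $A_k$.

\begin{proposition}[Block decomposition]\label{prop:blocks}
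For $\kappa\in(0,1/100)$ and $\Lambda\ge1$ there are $\sigma_0>0$ and $y_0$,
depending only on $\eta,\kappa,\Lambda$, with the following property. For every
model and every $y_-\ge y_0$, one can choose $\sigma\in[\sigma_0,\kappa]$,
$\omega\in[0,1]$, disjoint sets $I_1,I_2,\ldots\subseteq\Nul$ and numbers
$t_j\ge1$, all nonrandom, such that the functions
\[
 A_k^{(w)}=\sum_{j\in I_{>k}}h_j\big((b_k\wedge t_j)+w\big),\qquad
 A_k=A_k^{(0)}\qquad(k\ge0)
\]
have two properties.
\begin{enumerate}
\item[(i)] With probability at least $1-8\eta$, for all $k\ge1$ and all $y$ in
block $k$,
\[
 \Mt^{\Nul\setminus I_{\ge k}}(y)\le3\eta,\qquad \Mt^{I_{>k}}(y)\le A_k+4\eta .
\]
\item[(ii)] With $\mathcal C=\{B\le\Lambda,\ \max_{k\ge1}A_k^{(-1)}\le\Lambda\}$,
\[
 \sum_{k\ge1}\frac1m\sum_{i\in I_k}\E\int_{b_{k-1}}^{b_{k+2}}
 \Big|\frac d{dv}A_k(g_i(v))\Big|\,\one_{\mathcal C}(g_i(v))\,dv\le\kappa .
\]
\end{enumerate}
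\end{proposition}

Lemma~\ref{lem:fourth} makes the count nearly constant only on intervals much
shorter than the uncertainty in the lifetimes. We close this gap by using
lifetimes at two levels. The levels are selected by a pigeonhole argument of the
kind used in regularity lemmas.

\begin{proof}
\emph{Choice of levels.}
Take an integer $N>1/\kappa_0(\eta)$ and put $\gamma_1=1/10$. Given $\gamma_n$,
choose $\ell_n$ larger than the preceding levels and large enough for
Lemma~\ref{lem:life}. Next choose $\sigma_n\le\min(\kappa,\gamma_n/10)$ small in
terms of $\ell_n,\gamma_n,\eta,\kappa,\Lambda$, as required twice below. Then set
$\gamma_{n+1}=\eta^3\sigma_n/4$. None of these numbers depends on the model. Let
$\sigma_0=\min_{1\le n\le N}\sigma_n$.

The schedules $\mathbf e^{(n)}=((1-2\gamma_n)d_i(\ell_n))_{i\in\Nul}$ increase
with $n$. By Lemma~\ref{lem:rigid}, some $n\le N$ satisfies
\begin{equation}\label{eq:pigeon}
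 \mathcal E(\mathbf e^{(n+1)})-\mathcal E(\mathbf e^{(n)})\le\kappa_0(\eta).
\end{equation}
Write $\gamma,\sigma,d_i$ for $\gamma_n,\sigma_n,d_i(\ell_n)$, and $\gamma',d_i'$
for $\gamma_{n+1},d_i(\ell_{n+1})$. For the rest of this proof, $C$ depends only
on $\ell_n,\gamma_n,\eta,\Lambda$. A term $o(1)$ tends to zero as
$y_-\to\infty$, uniformly over models.

\emph{The groups.}
Let $\bar d_i=\min(d_i',2d_i)$. Discard $i$ if some $b_k$ with $k\ge1$ lies in
$[(1-2\gamma')\bar d_i,(1+\gamma')\bar d_i]$. For uniform $\omega$ and large
$y_-$ this has probability at most $4\gamma'/\sigma=\eta^3$. Fix $\omega$ for
which at most $\eta^3m$ nulls are discarded. Let $I_k$ consist of the remaining
nulls with $b_k<\bar d_i<b_{k+1}$.

By Lemma~\ref{lem:cross}, the integrated count of the discarded nulls never
exceeds $\eta^2$, except with probability $\eta$. Any other null outside
$I_{\ge k}$ has $b_k\ge\min\{(1+\gamma')d_i',(1+\gamma)d_i\}$. Apply
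Lemma~\ref{lem:life}(a) at both levels and use $\Mt^I\le H^I/\eta$. This proves
the first inequality in (i), except with probability $3\eta$.

\emph{Freezing.}
For $j\in I_k$ let $t_j$ be the largest grid point $b_l$ not exceeding
$(1-\gamma)d_j$, and let $t_j'=b_k$. For a null in no group put
$t_j=t_j'=e_j^{(n)}$. Then $\mathbf e^{(n)}\le\bt\le\bt'\le\mathbf e^{(n+1)}$. By
\eqref{eq:pigeon}, Lemma~\ref{lem:rigid} applies to every increasing chain from
$\bt$ to $\bt'$. We use two chains. The first is $(y\vee\bt)\wedge\bt'$ for
$y\in\eta\Z$. The second changes $t_j$ to $t_j'$ one group at a time, starting
with the last group. Except with probability $2\eta$, they give
\[
 \sum_{j\in I_{>k}}h_j(y\vee t_j)\le\sum_{j\in I_{>k}}h_j(t_j')+\eta
 \le\sum_{j\in I_{>k}}h_j(t_j)+2\eta
\]
for all $k\ge1$ and all $y\in\eta\Z\cap[b_k,b_{k+1}]$. Let
$J_k=\{j\in I_{>k}:t_j\ge b_{k+1}\}$. The terms with $j\in J_k$ cancel between
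the two ends of this display, and the other terms have $t_j\le b_k$. Therefore
\begin{equation}\label{eq:frozen}
 H^{I_{>k}}(y)\le A_k+2\eta+H^{J_k}(y)-H^{J_k}(b_k).
\end{equation}

\emph{Oscillation within a block.}
Let $\Omega_k$ be the maximum of $|H^{J_k}(y)-H^{J_k}(b_k)|/B$ over these $y$. We
use Kolmogorov's chaining argument. Bisect the block repeatedly at lattice
points. Generation $l$ has at most $2^l$ intervals, each of length
$O(2^{-l}\sigma b_k)$. Lemma~\ref{lem:fourth} bounds the expected sum of the
fourth powers of their increments by
$C2^{-l}\sigma^2m^{-1}\sum_{j\in J_k}b_k/d_j$. Adding the $L^4$ norms over $l$,
and then summing over blocks, gives
\[
 \sum_{k\ge1}\E\Omega_k^4
 \le\frac{C\sigma^2}m\sum_{j\in\Nul}\ \sum_{k\ge1:\,b_k\le d_j}\frac{b_k}{d_j}
 \le C\sigma .
\]
For small $\sigma$, every $\Omega_k$ is at most $\eta^2/2$, except with
probability $\eta$. Also $B\le2/\eta$, except with probability $\eta$. The right
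side of \eqref{eq:frozen} is then at most $A_k+3\eta$.

\emph{Returning to the count.}
Every $j\in I_{>k}$ has $(1-\gamma')d_j'\ge b_{k+1}$. Apply
Lemma~\ref{lem:fourth} at level $\ell_{n+1}$ to a single lattice step in block
$k$. It bounds the fourth moment of
$\{H^{I_{>k}}(y)-H^{I_{>k}}(y+\eta)\}/B$ by a constant times $y^{-2}$. The sum
over all blocks and lattice points is $o(1)$. So on $\{B\le2/\eta\}$, except with
probability $\eta$, all the numerators have absolute value at most $\eta^2$. Then
\eqref{eq:ramp} gives $\Mt^{I_{>k}}(y)\le H^{I_{>k}}(y+\eta)+\eta$. This proves
(i).

\emph{Proof of (ii).}
A null in $I_k$ may be past its lifetime, so \eqref{eq:slope2} need not hold on
its line. We transfer the derivative to the lines of the later nulls. Along the
path $g_i(v)$,
\[
 \Big|\frac{dY_j}{dv}\Big|=|\Sigma_{ij}|\frac{\psi'(|Z_j|)}{\psi'(|Z_i|)}
 =\frac{\psi'(|Z_j|)}{\psi'(|Z_i|)^2}\,|\partial_{a_j}Y_i| .
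\]
Moreover $\E\int f(g_i(v))\,dv=\E[e^{Y_i}f(G)]$. Cover $[b_{k-1},b_{k+2}]$ by
$O(\sigma b_k)$ intervals $[v,v+1]$, and put $v_{jk}=b_k\wedge t_j$. The left
side of (ii) is at most
\begin{equation}\label{eq:swap}
 \sum_{k\ge1}\frac C{b_k}\sum_v\frac1m\sum_{j\in I_{>k}}
 \E\big[\one_{\mathcal C}\,\psi'(|Z_j|)\,Q\ \big|\ Y_j\ge v_{jk}\big],\qquad
 Q=\frac{e^v}m\sum_{i\in I_k:\,Y_i\ge v}|\partial_{a_j}Y_i| .
\end{equation}
On $\mathcal C$ we have $Q\le C\sqrt{b_k}$, because
$\psi'(|Z_i|)\le C\sqrt{b_k}(1+Y_i-v)$ when $Y_i\ge v$. The events
$Y_j>v_{jk}+\gamma b_k/8$ therefore contribute at most
$C\sum_kb_ke^{-\gamma b_k/10}=o(1)$.

Off these events we have $Y_j\le(1-3\gamma/4)d_j$, since $b_k\le2d_j$, and
$\psi'(|Z_j|)\le C\sqrt{b_k}$. Use \eqref{eq:slope2} on the line of $j$ with
$w=\sigma^{-1/2}$, together with $L_j\le w+L_j^2/w$. On $\mathcal C$ this gives
\[
 \psi'(|Z_j|)\,Q\le CwM^{I_k}(v)+C\sqrt{b_k/d_j}\;L_j^2/w .
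\]
On $\mathcal C$ we also have
$m^{-1}\sum_{j\in I_{>k}}e^{v_{jk}}\one\{Y_j\ge v_{jk}\}\le eA_k^{(-1)}\le
e\Lambda$. Since $\E M^{I_k}(v)=|I_k|/m$, the first term contributes at most
$C\sigma w$ to \eqref{eq:swap}. The variable $L_j$ is independent of $Y_j$, and
$\sum_{k\ge1:\,b_k\le2d_j}\sigma\sqrt{b_k/d_j}\le C$. So the second term
contributes at most $C/w$. The total is $C\sqrt\sigma+o(1)$, which is at most
$\kappa$ for small $\sigma$ and large $y_-$.
\end{proof}

\section{Nominal control by ordinary BH}\label{sec:main}

The BH rejection count $R$ is the largest $k$ with $P_{(k)}\le qk/m$, or zero if
there is none. When $R>0$, exactly $R$ of the $p$-values are at most $qR/m$, and
these are rejected. The $\FDP$ is the fraction of the rejected hypotheses that
belong to $\Nul$, or zero if $R=0$, and $\FDR=\E[\FDP]$. Recall that
$s=m-|\Nul|$.

\begin{theorem}[Nominal control at sparse ranks]\label{thm:main}
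For two-sided Gaussian tests with unit variances, \eqref{eq:main} holds for every
$q\in(0,1)$ and every $\epsilon>0$. Under the global null one also has
\begin{equation}\label{eq:simes}
 \lim_{\delta\downarrow0}\ \sup_{m\ge1}\ \sup_\Sigma\
 \Prob\{P_{(k)}\le qk/m\ \text{for some }k\le\delta m\}=q .
\end{equation}
\end{theorem}

\begin{corollary}[Weak dependence]\label{cor:weak}
Fix $q\in(0,1)$. Consider a sequence of these models that satisfies
\eqref{eq:weak} and
\begin{equation}\label{eq:power}
 \lim_{\epsilon\downarrow0}\ \limsup_{m\to\infty}\ \Prob(R<\epsilon s)=0 .
\end{equation}
Then $\limsup_m\FDR\le q$. In particular, under the global null, \eqref{eq:weak}
alone implies that the two-sided Simes test has asymptotic size at most $q$.
\end{corollary}

Condition \eqref{eq:power} holds whenever the proportion of signals discovered is
bounded away from zero in probability. The correlations among the signals, and
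between signals and nulls, are not otherwise restricted.

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
The Hermite expansion of an even function has no linear term. Hence the
covariance of $\one\{P_i\le t\}$ and $\one\{P_j\le t\}$ is at most
$\Sigma_{ij}^2$ for true nulls $i,j$. By \eqref{eq:weak} and monotonicity,
$m^{-1}\sum_{i\in\Nul}(\one\{P_i\le t\}-t)$ tends to zero in probability,
uniformly in $t$. So $\FDP\le q+o_P(1)$ on $\{R>\delta m\}$, for each $\delta>0$.

Pass to a subsequence along which $s/m$ converges. If the limit is positive, the
preceding bound and \eqref{eq:power} give the result. If the limit is zero, then
$\FDP\ge1-s/(\delta m)\to1$ on $\{R>\delta m\}$. This forces
$\Prob(R>\delta m)\to0$, and the result follows from \eqref{eq:main} and
\eqref{eq:power}.
\end{proof}

The proof of Theorem~\ref{thm:main} occupies the rest of this section. Take
$\eta<1/100$ so small that $u_0=(1-12\eta)/q>1$. Put $\Lambda=1/(q\eta)$, fix
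$\kappa\in(0,1/100)$, and set
\[
 y_-=\log\frac1{q\delta},\qquad y_+=\log\frac m{q\max(1,\epsilon s)} .
\]
Let $\mathcal W=\{\max(1,\epsilon s)\le R\le\delta m\}$. We may assume
$y_-\le y_+$, since otherwise $\mathcal W$ is empty. Apply
Proposition~\ref{prop:blocks}. From now on $C$ depends only on $q,\epsilon,\eta$.
A term $o(1)$ tends to zero with $\delta$, uniformly over models, when $\eta$ and
$\kappa$ are fixed.

\subsection{Reduction to a crossing problem}

Let $M_1(y)=m^{-1}e^y\#\{j\notin\Nul:P_j\le e^{-y}\}$ be the normalized count of
the signals. We approximate it by $\xi e^y$, where
\[
 \xi=\frac1m\sum_{j\notin\Nul}\min\big\{1,\ y_+^{1/4}(|X_j|-z(y_+))_+\big\}.
\]
Both $M_1(y)$ and $\xi e^y$ are at most $se^y/m\le e^{y-y_+}/(q\epsilon)$. This is
at most $\eta$ for $y\le y_+-C$. For $y_+-C\le y\le y_+$, a signal contributes
differently to the two quantities only if $|X_j|$ is within $Cy_+^{-1/4}$ of
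$z(y_+)$. The expected number of such signals is at most $Csy_+^{-1/4}$. With
probability $1-o(1)$, therefore,
\begin{equation}\label{eq:signals}
 |M_1(y)-\xi e^y|\le\eta\qquad(0\le y\le y_+).
\end{equation}

Define the even convex function $W_0=\eta\max\{B,\max_{k\ge1}A_k^{(-1)}\}$.
Lemma~\ref{lem:cross} gives $\Prob(W_0>\lambda)\le3\eta/\lambda$ for
$\lambda\ge1$. The event $\{W_0\le u_0+\eta\}$ is contained in $\mathcal C$.

Choose $n$ with $b_{n+1}\le y_+<b_{n+2}$. Then $n\ge1$, because $b_2\le y_-$.
Merge $I_n,I_{n+1},\ldots$ into one group, again called $I_n$. Put $A_n=0$, and
redefine block $n$ as $\eta\Z\cap[b_n,y_+]$. For $y$ in block $k$ let
\[
 T(y)=\begin{cases}
 A_k+\Mt^{I_k}(y),&1\le k<n,\\
 \xi e^y+\Mt^{I_n}(y),&k=n.
 \end{cases}
\]
Let $U$ be uniform on $[u_0,u_0+\eta]$ and independent of $G$. It is used only in
the analysis. Let $\tau$ be the first point of these blocks with $T(\tau)\ge U$.
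If there is none, put $\tau=\infty$ and $M^{I_n}(\tau)=0$. Define
\[
 \Pi=\one\{\tau\ge b_n,\ W_0<U\}\,\big(1-M^{I_n}(\tau)/U\big)_+ .
\]

\begin{lemma}\label{lem:reduce}
We have $\E[\FDP\,\one_{\mathcal W}]\le1-\E\Pi+21\eta+o(1)$.
\end{lemma}
\begin{proof}
Suppose that $\mathcal W$, \eqref{eq:signals} and the event in
Proposition~\ref{prop:blocks}(i) all occur. It suffices to show that
$\FDP\le1-\Pi+13\eta$. The point $y^*=\log\{m/(qR)\}$ lies in $[y_-,y_+]$, and
\[
 M^{\Nul}(y^*)+M_1(y^*)=1/q,\qquad \FDP=1-qM_1(y^*).
\]
Take $y\in\eta\Z$ with $y^*\in[y+\eta,y+2\eta)$. Then
$\Mt^{\Nul}(y)+\xi e^y\ge(1-3\eta)/q$. If $y<b_n$, then $\xi e^y\le\eta$ for
small $\delta$. In every block, Proposition~\ref{prop:blocks}(i) therefore gives
$T(y)\ge(1-11\eta)/q\ge U$. Hence $\tau\le y^*$. If $\tau<b_n$, then $\Pi=0$ and
there is nothing to prove. Otherwise
\[
 \FDP\le1-q\xi e^\tau+\eta\le1-qU+qM^{I_n}(\tau)+\eta
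 \le M^{I_n}(\tau)/U+13\eta .
\]
Together with $\FDP\le1$, this is the required bound.
\end{proof}

\subsection{A convex comparison process}

Let $V_1,\dots,V_n$ be independent uniforms on $(0,1)$, independent of $(G,U)$.
We replace group $k$ by a single cluster with $p$-value $V_k$. Put
\[
 F_k=H^{I_k}(b_{k-1}),\qquad W_k=\eta+A_k+F_k/V_k\qquad(1\le k\le n).
\]
Given the uniforms, each $W_k$ is an even convex function of $G$.

\begin{lemma}\label{lem:shadow}
For every $\lambda>0$, we have
$\Prob(\max_{1\le k\le n}W_k\ge\lambda+\eta)\le1/\lambda$.
\end{lemma}
\begin{proof}
Let $K_k=\{W_1,\dots,W_k<\lambda+\eta\}$, and let $K_0$ be the whole space.
Integration over $V_k$ gives
\[
 \E[\lambda-A_k;K_k]=\E[(\lambda-A_k-F_k)_+;K_{k-1}]
 \ge\E[\lambda-A_{k-1};K_{k-1}].
\]
The inequality follows from \eqref{eq:mono}. Indeed, $A_k+F_k$ and $A_{k-1}$
involve the same nulls, and each threshold in the former is at least the
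corresponding threshold in the latter. Since $A_n=0$ and $\E A_0\le1$, we obtain
$\lambda\Prob(K_n)\ge\lambda-1$.
\end{proof}

\subsection{Replacing one block at a time}

We interpolate between the two processes in the manner of Lindeberg. Set
$p_n=\E\Pi$ and
\[
 p_k=\Prob\{\tau\ge b_{k+1},\ W_0<U,\ W_l<U\text{ for all }l>k\}
 \qquad(0\le k<n).
\]

\begin{lemma}\label{lem:hybrid}
We have $p_0-p_n\le C\sqrt\kappa+o(1)$.
\end{lemma}
\begin{proof}
Fix $k\in\{1,\dots,n\}$ and let
\[
 \Xi=\max\{W_0,\ \eta+A_k+F_k,\ W_{k+1},\dots,W_n\},\qquad
 \varphi_y(g)=\E\left[\frac{\one\{\Xi<U,\ \tau\ge y\}}{U-A_k}\,\middle|\,G=g\right].
\]
Then $0\le\varphi_y\le1/\eta$. Write $\mathcal A=\{\Xi<U,\ \tau\ge b_k\}$. On this
event the probability over $V_k$ that $W_k\ge U$ is at least $F_k/(U-A_k)$. Hence
$p_{k-1}\le\Prob(\mathcal A)-\E[F_k\varphi_{b_k}]$. If $k<n$ and $\tau$ lies in
block $k$, then $M^{I_k}(\tau)/(U-A_k)\ge1$. Using this for $k<n$, and the
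definition of $\Pi$ for $k=n$, we obtain
\begin{equation}\label{eq:step}
 p_{k-1}-p_k\le\sum_{y\text{ in block }k}
 \E\big[M^{I_k}(y)(\varphi_y-\varphi_{y+\eta})\big]-\E[F_k\varphi_{b_k}].
\end{equation}

For $i\in I_k$ abbreviate $\varphi_y(g_i(v))$ to $\varphi_y[v]$. By
\eqref{eq:tilts} and summation by parts, the right side of \eqref{eq:step} is at
most $m^{-1}\sum_{i\in I_k}\E D_i$, where
\[
 D_i=\varphi_{b_k}[b_k+E]-\varphi_{b_k}[b_{k-1}+E+E']
 +\sum_{\substack{y\text{ in block }k\\ y>b_k}}
 \big(\varphi_y[y+E]-\varphi_y[y-\eta+E]\big).
\]
This is the telescoping used by \citet{BY}, in which positive dependence makes
every increment nonpositive. We show that the increments here have a small sum.
The event $\max(E,E')>\sigma b_k/4$ contributes at most
$Cb_ke^{-\sigma b_k/4}=o(1)$ to $\E D_i$. Off this event the increments are taken
forward over nonoverlapping subintervals of $\mathcal I$, where
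$\mathcal I=[b_{k-1},b_{k+2}]$ for $k<n$ and $\mathcal I=[b_{n-1},b_{n+3}]$ for
$k=n$.

Fix $V_1,\dots,V_n$. The average over $U$ in $\varphi_y$ equals
$f(\Xi\vee\max_{y'<y}T(y'),A_k)$, where
\[
 f(x,a)=\frac1\eta\int_{u_0}^{u_0+\eta}\frac{\one\{u>x\}}{u-a}\,du
 \qquad(x\ge a+\eta).
\]
The function $f$ is nonincreasing in $x$, and constant in $x$ on each side of
$[u_0,u_0+\eta]$. It vanishes for $x\ge u_0+\eta$, and its partial derivatives are
bounded by $\eta^{-2}$. All the functions involved are locally Lipschitz along
$g_i(v)$. So $\varphi_y[v]$ can increase only at points of $\mathcal C$, and only
for one of four reasons.

\emph{A change in $A_k$.}
This occurs only for $k<n$. By Proposition~\ref{prop:blocks}(ii), its total
contribution to $p_0-p_n$ is at most $\kappa/\eta^2$.

\emph{A decrease in $\Xi$.}
Along the ray from $G_i$, the function $\Xi$ is convex and nonnegative. At
distance $x$ from $G_i$ its slope is therefore at least $-\Xi(G_i)/x$, and it
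descends through $[u_0,u_0+\eta]$ at most once. The distance $z(v)$ varies by a
factor $1+O(\sigma)$ over $\mathcal I$. The relevant decrease is thus at most
$\min\{\eta,C\sigma\,\Xi(G_i)\}$. Since $\Xi\le\max_{0\le l\le n}W_l$,
Lemma~\ref{lem:shadow} and \eqref{eq:mono} give
$\Prob(\Xi(G_i)>\lambda)\le C/\lambda$. The contribution to $\E D_i$ is at most
$C\sqrt\sigma$.

\emph{A decrease in some $A_l$ or $\Mt^{I_l}(y')$.}
Let $w$ be the least positive integer such that $B(G_i)\le e^w$ and
$A_l^{(w)}(G_i)\le e^w$ for all $1\le l<n$. Lemma~\ref{lem:cross} and
\eqref{eq:mono} give $\Prob(w>j)\le3e^{-j}$, so $\E w\le C$. Apply
\eqref{eq:slope} from $g_i(v)$ toward $G_i$, with $\Delta=z(v)$. On $\mathcal C$
the sum on its right side is at most $e\Lambda$, and the last term is at most
one. Hence each of these functions decreases in $v$ at rate at most
\[
 \frac{e\Lambda w+1}{\eta\,z(v)\,\psi'(z(v))}\le\frac{Cw}{b_k}.
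\]
The bound is the same for all $l$ and $y'$, so it survives taking their maximum.
Since $\mathcal I$ has length $O(\sigma b_k)$, the contribution to $\E D_i$ is at
most $C\sigma$.

\emph{A change in $\xi$.}
This affects $\varphi_y$ only when $k=n$ and $y>b_n$. For $y'<y$, the function
$\xi e^{y'}$ is Lipschitz in $G$ with constant $Cy_+^{1/4}e^{y-y_+}$. The
increment of $\varphi_y$ moves the point $g_i(v)$ a distance at most
$Cy_+^{-1/2}$. The sum over $y\le y_+$ is at most $Cy_+^{-1/4}=o(1)$.

The groups are disjoint and $\sigma\le\kappa$. Summing \eqref{eq:step} over $k$
proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:shadow} and the tail bound for $W_0$ give
$p_0\ge1-(u_0-\eta)^{-1}-3\eta$. By Lemmas~\ref{lem:reduce}
and~\ref{lem:hybrid},
\[
 \E[\FDP\,\one_{\mathcal W}]\le\frac1{u_0-\eta}+24\eta+C\sqrt\kappa+o(1).
\]
Let $\delta$, then $\kappa$, then $\eta$ tend to zero. This proves the upper bound
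in \eqref{eq:main}.

Under the global null $\xi=0$, and the event in \eqref{eq:simes} provides a point
$y^*\in[y_-,y_+]$ with $M^{\Nul}(y^*)\ge1/q$. On the event in
Proposition~\ref{prop:blocks}(i), the proof of Lemma~\ref{lem:reduce} then gives
$\tau<\infty$, and hence $\Pi=0$. So the same upper bound holds. For independent
true nulls, $\Prob(R>0)=q$ \citep{Simes} and $\Prob(R>\delta m)\to0$ as
$m\to\infty$. This gives both lower bounds.
\end{proof}

\section{Sharp boundaries for signals of equal strength}\label{sec:phase}

Let $s=\lfloor m^{1-\beta}\rfloor$ with $0<\beta<1$, and let every nonzero mean
equal $\mu=\sqrt{2r\log m}$ with $r>0$. Put $r_0(\beta)=(1-\sqrt{1-\beta})^2$,
which is less than $\beta$.

\begin{theorem}[Regions of validity and failure]\label{thm:phase}
Fix $q\in(0,1)$ and use two-sided tests.
\begin{enumerate}
\item[(a)] If $r>\beta$ or $r<r_0(\beta)$, then $\limsup_m\FDR\le q$ for every
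sequence of correlation matrices satisfying \eqref{eq:weak}.
\item[(b)] If $r_0(\beta)<r<\beta$, there is a sequence of correlation matrices
with $m^{-2}\sum_{i,j=1}^m\Sigma_{ij}^2\to0$ for which $\liminf_m\FDR>q$.
\end{enumerate}
\end{theorem}

The example in (b) uses the mechanism of \citet{Dobriban} and \citet{Lei}, in
which one factor inflates the null tail while it weakens the signals. Here the
signal means are prescribed, so the tuning is done by the correlations.

\begin{proof}
Write $\lambda=\sqrt{2\log m}$. The BH thresholds correspond to
$0\le y\le\log(m/q)$, and hence to $x=z(y)\le(1+o(1))\lambda$. Since
$M_1(y)\le eM_1(\lfloor y\rfloor)$, a bound $\E M_1(y)=o(1/\log m)$ throughout an
interval of thresholds starting at zero makes $M_1$ uniformly $o_P(1)$ there.

If $r>\beta$, each signal has $p$-value at most $qs/(2m)$ with probability
tending to one. Markov's inequality gives $\Prob(R\ge s/2)\to1$, and
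Corollary~\ref{cor:weak} applies. If $r<r_0(\beta)$, then
\[
 \E M_1(y)\le C\lambda m^{-\beta}e^{x^2/2-(x-\mu)_+^2/2}
 \le m^{1-\beta-(1-\sqrt r)^2+o(1)},
\]
and the exponent is negative. Fix $q'\in(q,1)$. Outside an event of vanishing
probability, $R>0$ implies that the Simes test of the true nulls rejects at level
$q'$. Corollary~\ref{cor:weak}, applied to the nulls alone, gives
$\limsup\FDR\le q'$. This proves (a).

\emph{The model for (b).}
Since $(1-\sqrt r)^2<1-\beta$, we can choose $c\in(\sqrt r,1)$ and $b>0$ with
$b^2<\sqrt r$ and $(c-\sqrt r)^2/(1-b^2)+1-c^2<1-\beta$. Put
\[
 k=\lceil m^{1-c^2}\rceil,\qquad x_*=z\Big(\log\frac m{qk}\Big)\sim c\lambda,\qquad
 N=\Big\lceil\exp\frac{(x_*+b-\mu)^2}{2(1-b^2)}\Big\rceil .
\]
Then $Nk\le s$ for large $m$. Let $\zeta,\zeta',\zeta_l,\varepsilon_i$ be
independent standard normals. For each $l\le N$ take $k$ signals equal to
$\mu+b\zeta+\sqrt{1-b^2}\,\zeta_l$, and let the remaining signals equal
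$\mu+\zeta'$. The nulls are $(a/\lambda)\zeta+\sqrt{1-a^2/\lambda^2}\,\varepsilon_i$,
where $a>0$ is a small constant with $q\cosh(2\sqrt a)<1$. The mean squared
correlation of the whole vector tends to zero. The signals equal to $\mu+\zeta'$
contribute at most $m^{r-\beta+o_P(1)}=o_P(1)$ to $M_1$, at all thresholds.

\emph{The signal count.}
Condition on $\zeta=w$. Put $\mu_w=\mu+bw$ and $x_w=x_*+b(w+1)$. The largest
absolute value among the grouped signals is $x_w+o_P(1)$. Their expected
contribution to $M_1$ at a threshold $x\le\lambda$ is at most
$C\lambda e^{f(x)}$, where
\[
 f(x)=\frac{x^2-x_*^2}2+\frac{(x_w-\mu_w)^2-(x-\mu_w)_+^2}{2(1-b^2)},\qquad
 f'(x)=\min\Big\{x,\frac{\mu_w-b^2x}{1-b^2}\Big\}.
\]
The function $f$ increases on $[0,\lambda]$, its derivative near $x_*$ is of order
$\lambda$, and $f(x_w)=b(w+1)x_*+O(1)$. If $w<-1$, then $f$ is below a negative
multiple of $\lambda$ up to a fixed distance beyond $x_w$. Thus $M_1$ is uniformly
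$o_P(1)$. If $w>-1$, at least $k$ signals exceed $x_*$ with probability tending
to one. In this case $M_1$ is uniformly $o_P(1)$ on $x\le c'\lambda$, for every
$c'<c$.

\emph{The FDR.}
Let $K(u,w)=e^{-u^2/2}\cosh(uw)$. Given $\zeta=w$ the nulls are independent, and
Mills' ratio gives
\[
 \frac{\Prob(|X_i|\ge t\lambda\mid\zeta=w)}{2\bar\Phi(t\lambda)}
 \longrightarrow K(at,w)\qquad\text{uniformly for }0\le t\le2 .
\]
Suppose $|w|\le a^{-1/2}$, so that $K(at,w)\le\cosh(2\sqrt a)<1/q$. By Chernoff's
inequality there is $c_1>0$ such that the number of null $p$-values below $qj/m$
exceeds $(1-c_1)j$ with conditional probability at most $e^{-c_1j}$. Let $R_i$ be
the BH count when the null $p$-value $P_i$ is replaced by zero. Combining the
bounds for nulls and signals gives $R_i=O_P(1)$ for $w<-1$, and
$R_i=m^{1-c^2+o_P(1)}$ for $w>-1$. The corresponding cutoffs are asymptotic to
$\lambda$ and $c\lambda$.

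The contribution of null $i$ to the FDP is $\one\{P_i\le qR_i/m\}/R_i$, and $R_i$
is independent of $P_i$ given $\zeta$. Fatou's lemma yields
\[
 \liminf_m\frac{\FDR}q\ge
 \E[K(a,\zeta);-a^{-1/2}\le\zeta<-1]+\E[K(ca,\zeta);-1<\zeta\le a^{-1/2}].
\]
Now $\E K(ca,\zeta)=1$, and $K(a,\zeta)=1+a^2(\zeta^2-1)/2+O(a^4)$ in $L^1$. Also
$\E[\zeta^2-1;\zeta<-1]=\Phi'(1)$. The right side therefore equals
$1+\frac12(1-c^2)\Phi'(1)a^2+O(a^4)$, which exceeds one for small $a$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For weakly dependent nulls, an asymptotic excess in the FDR of two-sided BH can
occur only when the procedure misses almost all the signals with nonvanishing
probability. Theorem~\ref{thm:phase} shows how this happens. A fluctuation of
order one in a common factor moves the rejection count between two different
powers of $m$, and the null tail is inflated differently at the two thresholds.
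Under \eqref{eq:power} the signals affect only a bounded range of $\log R$.

Theorem~\ref{thm:main} also has a consequence without \eqref{eq:weak}. Suppose
that $s=o(m)$ and that \eqref{eq:power} holds. On $\{R>\delta m\}$ the Simes test
of the true nulls rejects at level $q+o(1)$. \citet{Wei} proved that the two-sided
Gaussian Simes test at level $t$ rejects with probability at most $et$. Hence
$\limsup\FDR\le(1+e)q$ for every sequence of correlation matrices, and the
logarithmic factor in his general bound disappears in this regime. Reducing the
constant to one would require the exact two-sided Simes inequality. Indeed,
duplicating every coordinate of a fixed null vector equally often leaves its
Simes test unchanged.

Three further questions remain. Our proof gives no useful rate in
\eqref{eq:main}, because the levels in Section~\ref{sec:blocks} are chosen by
iteration. It does not cover one-sided tests, since \eqref{eq:mono} relies on
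symmetric continuation sets. Finally, Theorem~\ref{thm:phase} leaves the two
boundary curves undecided.

\end{document}
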